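# Boundary control of the heat equation with remote observation: absence of singular arcs and doubly exponential turnpike

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one dimensional heat equation controlled by a flux $u\in[-1,1]$ at one end. The cost is the time integral of the squared temperature at the other, insulated, end. The optimal steady state is singular and can be reached in finite time by admissible controls. We prove that, for every nonzero initial state in $L^2$ and every horizon, the optimal trajectory never reaches it: there is no singular arc, and the control switches finitely many times on bounded intervals. In infinite horizon, the number of switchings grows exponentially and the remaining cost decays doubly exponentially. On the unit interval the two rates are exactly $4\pi$ and $2\pi$ if the initial state changes sign at most once. The heat equation is a borderline case. It is an integrator followed by first order lags with rates $\lambda_k=\pi^2k^2$, and we show that such a cascade has a singular arc in infinite horizon whenever $\sum k/\lambda_k<\infty$.

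**Keywords** heat equation, optimal control, singular arc, bang-bang principle, Fuller phenomenon, turnpike, zero number.

## 1. Introduction

When the Hamiltonian is affine in a bounded scalar control, the minimum principle determines the control only where the switching function is nonzero. For ODEs, the second order theory of the remaining *singular arcs* goes back to Kelley [10] and Goh [9]. The model of a junction with a singular arc of higher order is Fuller's problem [8], in which one minimizes the integral of the squared output of a double integrator. Its solutions reach the singular arc in finite time, after infinitely many switchings. This behavior is typical, see Zelikin and Borisov [21]. In dual terms it is a compact support property, as in Berkovitz and Pollard [3] and Bernis [4].

Bonnans [5] extended the theory of Kelley and Goh to a semilinear parabolic equation; see Aronna, Bonnans and Kröner [2] for later developments. He asked whether singular arcs actually occur, and gave numerical evidence for a rod heated through one end. For a vibrating bar, chattering was found by Manita [14]. For the heat equation with an unreachable *terminal* target, singular arcs are excluded because the switching function is analytic [19, 20], although switchings may accumulate at the final time (Christof [6]). This argument is not available when the cost is integrated over time. The switching function is then not analytic, and the linear state and costate equations have many solutions that vanish after a finite time.

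We take the state equation and the bounds of the numerical example in [5], and observe the temperature at the end opposite to the control. The cost in [5] is distributed over the rod, so our results do not bear on the conjecture made there for that example. Our problem is a Fuller problem of infinite order, and each of its standard finite difference approximations in space has a singular arc in infinite horizon. The results are as follows.

- For every nonzero initial state and every horizon, the heat equation has **no** singular arc, and the switching times do not accumulate (theorem 3.1).
- In infinite horizon, the number of switchings before time $t$ lies between two exponentials of $t$, and the cost after $t$ lies between two double exponentials. If the initial state changes sign at most once, they equal $e^{(4\pi+o(1))t}$ and $\exp(-e^{(2\pi+o(1))t})$ (theorem 4.1). The usual turnpike estimates, for coercive costs, are exponential [18].
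- In a class of cascades that contains the heat equation, the singular arc is reached in finite time whenever $\sum k/\lambda_k<\infty$ (theorem 5.1). For the heat equation this is a harmonic series.

To our knowledge these results are new. The proof of theorem 3.1 compares the optimal control with a square wave of increasing frequency, counts sign changes, and averages over the phase of the wave. Several classical ideas are used. Counting sign changes is Sturm's method [1, 16], and its use to exclude fast decay is familiar from delay equations [13]. Comparison with the response to a periodic square wave goes back to Kolmogorov [11]. The decay estimates use the flatness of the heat equation [12, 15], weighted energies in the spirit of [4], and a Popov multiplier [17].

Section 2 contains the optimality system. The three results are proved in sections 3, 4 and 5, and section 6 lists what remains open.

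## 2. Setting and preliminary results

### 2.1. Setting

Let $T\in(0,\infty]$ and $y_0\in L^2(0,1)$, with $y_0\ne0$ throughout. The state equation is

$$
y_t=y_{xx}\ \text{ in }(0,1)\times(0,T);\qquad -y_x(0,t)=u(t);\qquad y_x(1,t)=0. \tag{1}
$$

The *output* is $z(t):=y(1,t)$, and the problem is

$$
\operatorname{Min}\ \tfrac12\int_0^T z(t)^2\,dt\quad\text{s.t. (1)},\quad y(\cdot,0)=y_0,\quad |u|\le1 . \tag{$P_T$}
$$

A constant desired temperature can be subtracted from $y_0$. The response to a unit impulse of flux and its Laplace transform are

$$
g(x,\tau)=\frac1{\sqrt{\pi\tau}}\sum_{n\in\mathbb Z}e^{-(x+2n)^2/4\tau},\qquad G(x,\kappa^2)=\frac{\cosh((1-x)\kappa)}{\kappa\sinh\kappa}. \tag{2}
$$

By reflection, $y(\cdot,t)$ is analytic on $(0,2)$ and even about $x=1$ for $t>0$, with $\partial_x^{2n}y(1,t)=z^{(n)}(t)$. So $y(\cdot,t)=0$ if all derivatives of $z$ vanish at $t$. In particular, $z$ determines $u$. We also use null controllability [7, 15]:

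$$
\text{any }\eta\in L^2(0,1)\text{ is steered to }0\text{ at time }1\text{ by a control }w\text{ with }\|w\|_\infty\le C\|\eta\|_2 . \tag{3}
$$

Thus any state can be steered to $0$ in finite time with $|u|\le1$: cancel its mean, wait, and apply (3).

We denote by $S(\cdot)$ the number of strict sign changes of a function, or of an ordered list of functions and numbers. For an element of $L^2$ we take the minimum over its representatives. The letters $C,c$ denote positive constants, and $\partial:=d/dt$.

### 2.2. First order optimality system

The costate equation is

$$
-p_t=p_{xx};\qquad p_x(0,t)=0;\qquad p_x(1,t)=z(t), \tag{4}
$$

and the *switching function* is $\Psi(t):=p(0,t)$.

**Proposition 2.1.** *Problem $(P_T)$ has a unique solution. There is a solution $p$ of (4), tending to $0$ in $L^2(0,1)$ as $t\to T$, such that*

$$
p(x,t)=\int_t^Tg(1-x,r-t)z(r)\,dr;\qquad u\Psi=-|\Psi|\ \text{ a.e.}, \tag{5}
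$$

$$
H(t):=\int_0^1p(x,t)y(x,t)\,dx\ \ge\ \int_t^T\big(z^2+|\Psi|\big)\,dr . \tag{6}
$$

*If $T=\infty$, the integral in (5) is understood as an improper one.*

*Proof.* Uniqueness follows from strict convexity in $z$. If $p$ solves (4) and $\eta$ solves (1) with control $w$, then

$$
\frac d{dt}\int_0^1p\eta\,dx=-z(t)\eta(1,t)+\Psi(t)w(t). \tag{7}
$$

For $T<\infty$, existence and (5) are classical [19], and (7) gives equality in (6).

Let $T=\infty$. By (3) and (7), every solution of (4) satisfies

$$
\|p(\cdot,t)\|_2\le C\big(\|z\|_{L^2(t,t+1)}+\|\Psi\|_{L^1(t,t+1)}\big). \tag{8}
$$

Give the index $n$ to the solution with horizon $n\in\mathbb N$. By convexity and (7), the optimal values satisfy $\mathrm{val}_n(2y_0)\ge \mathrm{val}_n(y_0)+H_n(0)$. Hence $H_n(0)\le \mathrm{val}_\infty(2y_0)<\infty$. By (6) and (8), $p_n(\cdot,t)$ is uniformly bounded in $L^2$ for $t\le n-1$.

Along a subsequence, $u_n$ therefore converges weakly$^*$, and $y_n,p_n$ converge locally uniformly on $[0,1]\times(0,\infty)$. The limit is optimal by Fatou's lemma, and satisfies (4), (6) and $u\Psi=-|\Psi|$. Finally (6) and (8) give $p(\cdot,t)\to0$, whence the formula for $p$. □

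### 2.3. Zeros of the switching function

Let $t_0>0$ be the first time at which $y(\cdot,t)=0$, with $t_0=\infty$ if there is none.

**Lemma 2.2.** *If $t_0<\infty$, then $u,y,p$ vanish after $t_0$. The zeros of $\Psi$ do not accumulate at any $t\in[0,T]$ with $t<t_0$.*

*Proof.* If $H(t)=0$ and $t<T$, then $z=0$ on $(t,T)$ by (6), so that $u,y,p$ vanish there. This gives the first claim.

Let zeros accumulate at $t<T$. The function $p(\cdot,t)$ is even and analytic on $(-1,1)$, with $\partial_x^{2n}p(0,t)=(-1)^n\Psi^{(n)}(t)=0$. Hence $H(t)=0$, and $t\ge t_0$.

If $t=T<t_0$, some derivative of $z$ is nonzero at $T$. Then $z$ has a strict constant sign just before $T$, and so has $\Psi$ by (5). □

From now on $u=-\operatorname{sgn}\Psi$ everywhere, with $\operatorname{sgn}0=0$. If $t_0<\infty$ we extend $u,y,p$ by zero to all $t\ge t_0$.

**Definition 2.3.** A time $t\in(0,T)$ is *regular* if $\Psi(t)$, $y(0,t)$ and $z(t)$ are nonzero, and the zeros of $y(\cdot,t)$ are simple. Its *index* is

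$$
j(t):=N(t)-N^*(t);\qquad N(t):=S\big(u(t),y(\cdot,t)\big);\qquad N^*(t):=S\big(p(\cdot,t),z(t)\big), \tag{9}
$$

where $x$ runs from $0$ to $1$.

Both numbers are finite; for $N^*$, use analyticity on $[0,1)$ and $p_x(1,t)\ne0$. Their parities are given by the signs of $uz$ and $\Psi z$. Since $u\Psi<0$, *the index is odd*.

Regular times are dense in every interval where $\Psi\ne0$. Indeed $u$ is constant there, so $y$ is analytic in $(x,t)$ up to the boundary. If $y(0,\cdot)$ or $z$ vanished identically, the Cauchy data would give $y=\pm x$ or $y=0$, against the other boundary condition. On a time interval where both boundary values are nonzero, the number of zeros is finite, nonincreasing, and drops at each multiple zero [1].

## 3. Absence of singular arcs

This section is devoted to the following bang-bang principle.

**Theorem 3.1.** *Let $y_0\in L^2(0,1)\setminus\{0\}$ and $T\in(0,\infty]$. The optimal state of $(P_T)$ is nonzero at every finite time $t\le T$, and $\Psi$ has finitely many zeros in every bounded subinterval of $[0,T]$. Hence there is no singular arc, and the optimal control is bang-bang with finitely many switchings on bounded intervals.*

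For finite $T$, the properties of finite structure and strict complementarity, which are hypotheses in [5], therefore hold for $(P_T)$.

### 3.1. Sturm's property

Let $\eta$ be a solution of (1) with bounded control $w$, continuous on $Q=[0,1]\times[t',t'']$. The boundary of $Q$ consists of two arcs, both oriented from $(1,t')$ to $(0,t'')$. The *input side* passes through $(0,t')$, and the *output side* passes through $(1,t'')$. A *ridge* is a path in $Q$ along which $\eta\ne0$.

**Lemma 3.2.** (i) *Any point $X$ with $\eta(X)\ne0$ is joined by a ridge either to the line $t=t'$, or to a point $(0,s)$ with $w(s)\eta(X)>0$. The time $s$ can be chosen outside a given null set.*

(ii) *Let $X$ precede $X'$ on the output side, with $\eta(X)\eta(X')<0$. If ridges join them to points $X_*,X_*'$ of the input side, then $X_*$ precedes $X'_*$.*

*Proof.* (i) Let $X=(x,t)$ and $0<c<\eta(X)$. Let $O$ be the component of $\{\eta>0\}$ in $[0,1]\times[t',t]$ that contains $X$. Then $\zeta:=(\eta-c)^+\mathbf 1_O$ is the product of $(\eta-c)^+$ with a smooth function that is locally constant near $\{\eta\ge c\}$. It is thus an admissible test function. If $O$ does not meet the initial line, we get

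$$
0<\tfrac12\|\zeta(\cdot,t)\|_2^2\le\int_{t'}^tw(s)\zeta(0,s)\,ds,
$$

and the claim follows. The case $\eta(X)<0$ is symmetric.

(ii) Otherwise the endpoints of the two ridges would interlace on $\partial Q$, and the ridges would meet. □

**Corollary 3.3.** *Every sufficiently small regular time satisfies $j(t)\le S(y_0)+1$.*

*Proof.* By lemma 2.2, $u$ is a constant $u_0$ on $(0,t]$. For a continuous initial state and the control $u_0$, lemma 3.2 gives $S(u_0,y(\cdot,t))\le S(u_0,y_0)\le S(y_0)+1$. In general, approximate $y_0$ by continuous functions with at most $S(y_0)$ sign changes, and use the lower semicontinuity of $S$. □

### 3.2. Test solutions

Fix a regular time $t_1$ and numbers $\mu>0$, $d\ge2$. Let $R$ be large and $t_1\le t_*\le R^{1/8}$. Set $t_2:=t_*+d$, $W:=[t_1-1,t_2+1]$, and

$$
\theta(t):=R\Big(t+\frac{e^{\mu(t-t_*)}}\mu\Big);\qquad \omega:=\dot\theta;\qquad \nu:=\frac{\ddot\theta}{4\pi\dot\theta}=\frac{\mu}{4\pi}\,\frac1{1+e^{-\mu(t-t_*)}}. \tag{10}
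$$

In the rest of section 3, all estimates are for $R\to\infty$ and are uniform in $t_*$.

**Lemma 3.4.** *There exist $\delta_0>0$ and complex solutions on $[0,1]\times W$, $Y$ of (1) with control $e^{i\theta}$ and $P$ of (4) with flux $Y(1,\cdot)$, which are holomorphic in $t$ in the $\delta_0$-neighborhood of $W$ and satisfy there, uniformly in $x$,*

$$
Y=e^{i\theta}\,G(x,i\omega)\,e^{\pi\nu x^2/2}\,\big(1+O(R^{-1/4})\big), \tag{11}
$$

$$
P=e^{i\theta-i\pi\nu(1-x)}\,G(1,i\omega)G(1-x,-i\omega)\,e^{\pi\nu x(2-x)/2}\,\big(1+O(R^{-1/4})\big). \tag{12}
$$

*Proof.* a) For $|\arg\tau|\le\pi/3$, $|\arg\kappa|\le\pi/3$ and $|\kappa|\ge1$, (2) gives

$$
|g(x,\tau)|\le C(1+|\tau|^{-1/2})\,|e^{-x^2/4\tau}|;\qquad c\le|\kappa|\,e^{x\operatorname{Re}\kappa}\,|G(x,\kappa^2)|\le C. \tag{13}
$$

Choose $\delta\in(0,1/4)$ with $\mu\delta\le\pi/6$. If $\operatorname{Re}s\le t_2+3$ and $|\operatorname{Im}s|\le\delta$, then $R\le\operatorname{Re}\omega(s)$, $|\omega(s)|\le CR$ and $|\arg\omega(s)|\le\pi/6$. Hence $|e^{i\theta(s)}|\ge e^{-CR|\operatorname{Im}s|}$, and $|e^{i\theta(s)}|\le e^{-R\operatorname{Im}s}$ when $\operatorname{Im}s\ge0$. Define

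$$
Y(x,t):=\int_{t_1-2+i\delta}^tg(x,t-s)e^{i\theta(s)}ds;\qquad P(x,t):=\int_t^{t_2+2+i\delta/2}g(1-x,r-t)Y(1,r)\,dr,
$$

along paths on which the second argument of $g$ stays in the above sector. For real $t$ the paths may be taken real near $t$, which shows that $Y$ and $P$ solve the required equations.

Set $\kappa:=\sqrt{i\omega(t)}$ and $\kappa_*:=\sqrt{-i\omega(t)}$. Their arguments have modulus in $[\pi/6,\pi/3]$. In the double integral for $P$, follow the rays $r=t+\rho_2/\kappa_*$ and $s=r-\rho_1/\kappa$ up to the heights of the endpoints, and then go horizontally. Both rays go upwards.

Fix a small $\varepsilon>0$. Outside the part where $\rho_1,\rho_2\le\varepsilon\sqrt R$, we have $\operatorname{Im}s\ge c\varepsilon-\delta_0$. If $\delta_0$ is small compared with $\varepsilon$, this outer part contributes $O(e^{-cR})|e^{i\theta(t)}|$, which is negligible.

b) Consider the measure $m_{x,\kappa}(d\rho):=\kappa^{-1}g(x,\rho/\kappa)e^{-\kappa\rho}d\rho$ on $(0,\infty)$. Its mass is $G(x,\kappa^2)$, by analytic continuation in $\kappa$. By (13),

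$$
|m_{x,\kappa}|\le C|G(x,\kappa^2)|\,\big(1+|\kappa|^{1/2}\rho^{-1/2}\big)\exp\Big(-\operatorname{Re}\kappa\,\frac{(\rho-x/2)^2}\rho\Big)d\rho . \tag{14}
$$

Recall that $\int_0^\infty\rho^{-1/2}e^{-k(\rho-x/2)^2/\rho}d\rho=\sqrt{\pi/k}$. So the measure $|m_{x,\kappa}|/|G(x,\kappa^2)|$ has bounded mass. With respect to it, the integral of $|\rho-x/2|$ over $(0,2)$ is $O(R^{-1/4})$, and that of $e^{\rho\operatorname{Re}\kappa/4}$ over $(2,\infty)$ is $O(e^{-c\sqrt R})$.

The main part of $P$ is

$$
e^{i\theta(t)}\iint_{\rho_1,\rho_2\le\varepsilon\sqrt R}e^{i\mathcal R}\;m_{1,\kappa}(d\rho_1)\,m_{1-x,\kappa_*}(d\rho_2),
$$

where $\mathcal R:=\theta(t+\Delta)-\theta(t)-\omega(t)\Delta$ and $\Delta:=\rho_2/\kappa_*-\rho_1/\kappa$. Since $|\mathcal R|\le C(\rho_1^2+\rho_2^2)$, the region where some $\rho_i>2$ is negligible if $\varepsilon$ is small.

For $\rho_1,\rho_2\le2$ we have $\mathcal R=\ddot\theta(t)\Delta^2/2+O(R^{-1/2})$. As $\kappa\kappa_*=\omega$,

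$$
\tfrac i2\ddot\theta\,\Delta^2=2\pi\nu\,\big(\rho_1^2-\rho_2^2-2i\rho_1\rho_2\big).
$$

We may replace $(\rho_1,\rho_2)$ by $(1/2,(1-x)/2)$, with relative error $O(R^{-1/4})$. This gives (12). The same computation with the single measure $m_{x,\kappa}$ and $\rho_2=0$ gives (11). □

Let $Y_m,P_m$ be the solutions obtained when $R$ is replaced by $mR$. For a phase $\alpha\in(0,2\pi)$, set

$$
v:=\operatorname{sgn}\sin(\theta+\alpha);\qquad(\tilde y,\tilde p):=\frac4\pi\sum_{m\text{ odd}}\frac1m\operatorname{Im}\big(e^{im\alpha}(Y_m,P_m)\big). \tag{15}
$$

By (11)-(13), the series converge uniformly on $[0,1]\times W$, and their sums are $O(R^{-1/2})$. Thus $\tilde y$ solves (1) with control $v$, and $\tilde p$ solves (4) with flux $\tilde z:=\tilde y(1,\cdot)$. Set $\tilde\Psi:=\tilde p(0,\cdot)$.

**Lemma 3.5.** (i) *On $W$ we have*

$$
\tilde\Psi=\tfrac4\pi|P_1(0,\cdot)|\,\big(\sin(\vartheta+\alpha)+\epsilon\big), \tag{16}
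$$

*where $\epsilon$, $\partial_t\epsilon$ and $\partial_\alpha\epsilon$ are $O(e^{-c\sqrt R})$. The phase $\vartheta$ does not depend on $\alpha$, and $\vartheta-\theta+\pi\nu$ is $O(R^{-1/4})$ together with its derivative.*

(ii) *There are times $s_2,r_2,t_3\in(t_2,t_2+1)$ and an even integer $K$ such that*

$$
\theta(s_2)+\alpha=K\pi+\tfrac{3\pi}4+o(1);\qquad\vartheta(t_3)+\alpha=K\pi+\tfrac{3\pi}4+o(1), \tag{17}
$$

*and two paths in $[0,1]\times(t_2,t_2+1)$ with the following properties. The first joins $(0,s_2)$ to $(1,r_2)$, and $\tilde y\ge\frac13|G(x,i\omega)|$ along it. The second joins $(1,r_2)$ to $(0,t_3)$, and $\tilde p\ge\frac13|G(1,i\omega)G(1-x,-i\omega)|$ along it.*

*Proof.* (i) Take $\vartheta:=\arg P_1(0,\cdot)$. Its properties follow from (12) and Cauchy's estimates, since $G(1,i\omega)G(1,-i\omega)>0$ for real $t$. For $m\ge3$, (12) and (13) give $|P_m|\le e^{-c\sqrt{mR}}|P_1|$. Cauchy's estimates on discs of radius $1/(mR)$ give a bound of the same form for $\partial_tP_m$. Hence (16).

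(ii) By (2) and (11), $|Y_m|\le(1+o(1))m^{-1/2}|Y_1|$; treat the cases $x\le1/2$ and $x\ge1/2$ separately. By convexity, the sum of $m^{-3/2}$ over odd $m\ge3$ is at most $\frac12\int_2^\infty r^{-3/2}dr=2^{-1/2}$.

Let $\Gamma(x,t)$ be the continuous argument of $G(x,i\omega(t))$ with $\Gamma(0,t)=-\pi/4+o(1)$. Both $\Gamma$ and $\Gamma_t$ are $O(\sqrt R)$. Up to $o(1)$, the arguments of $e^{i\alpha}Y_1$ and $e^{i\alpha}P_1$ are

$$
\Theta_y:=\theta+\alpha+\Gamma(x,t);\qquad\Theta_p:=\theta+\alpha+\Gamma(1,t)-\Gamma(1-x,t)-\pi\nu(1-x).
$$

Their time derivatives exceed $R/2$. So their level sets near $t=t_2+1/2$ are graphs over $[0,1]$, of height $O(R^{-1/2})$.

Take as first path such a level set $\Theta_y=K\pi+\pi/2$, with $K$ even. Take as second path the level set of $\Theta_p$ through its endpoint $(1,r_2)$, where $\Theta_p=K\pi+3\pi/4+o(1)$. Then (17) holds. The lower bounds follow because $\frac4\pi(1-2^{-1/2})>\frac13$, and the real exponential factors in (11)-(12) are at least $1$. □

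### 3.3. Comparison with the optimal solution

By (16), $\tilde\Psi$ lags behind $v$ by $\nu$ half periods. The next result bounds this lag by the index, provided the test solution dominates near $t_2$ in the following sense:

$$
\left\{\begin{array}{l}
|y|\le\frac14|G(x,i\omega)|\ \text{ and }\ |p|\le\frac14|G(1,i\omega)G(1-x,-i\omega)|\ \text{ on }[0,1]\times[t_2-1,t_2+1];\\[2pt]
\Psi\text{ has a zero in every closed subinterval of }[t_2-1,t_2+1]\text{ of length }1/\omega(t_2+1).
\end{array}\right. \tag{18}
$$

**Proposition 3.6.** *Assume that $T=\infty$ or $t_0<\infty$, and that (18) holds along a sequence $(R,t_*)$ with $R\to\infty$. Let $\mathcal L$ be the union of the components of $\{t\in(t_1,t_2);\ \Psi(t)\ne0\}$ of length at least $4/R$. Then, along this sequence,*

$$
\nu(t_1)+\int_{\mathcal L}\dot\nu\,dt\le j(t_1)+o(1). \tag{19}
$$

*Proof.* Call *cell of $v$* a closed interval between two consecutive zeros of $v$ in $(t_1,s_2)$. Define the *cells of $\tilde\Psi$* in $(t_1,t_3)$ in the same way. A cell is *free* if $\Psi$ has no zero in it. Let $q$ and $\tilde q$ be the numbers of nonfree cells of $v$ and of $\tilde\Psi$. For large $R$, $\Psi$ has no zero between $t_1$ and the first cells. We show that $\tilde q-q\le j(t_1)$ for a.a. $\alpha$, and then average.

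a) Define step functions $b_\pm:[t_1,s_2]\to\{-1,1\}$ as follows. Before the first cell and on the free cells of $v$, let $b_\pm:=u$. On the nonfree cells and after the last cell, let $b_\pm:=\pm v$. Then $b_\pm(u\pm v)\ge0$ a.e., $b_\pm(t_1)=u(t_1)$, and $b_\pm(s_2)=\pm1$ by (17).

At a zero of $v$, the number of the functions $b_+,b_-$ that jump equals the number of adjacent intervals on which $b_\pm$ was defined as $\pm v$. Hence

$$
S(b_+)+S(b_-)=2q+1. \tag{20}
$$

b) We claim that

$$
S\big((\Psi\pm\tilde\Psi)|_{[t_1,t_3]}\big)+N^*(t_1)\ \le\ S\big((z\pm\tilde z)|_{[t_1,r_2]}\big)\ \le\ N(t_1)+S(b_\pm). \tag{21}
$$

At time $t_1$, $\tilde y$ and $\tilde p$ tend to zero uniformly, and $\tilde y$ does so in $C^1_{loc}((0,1])$ by interior estimates. Since $t_1$ is regular, adding $\pm(\tilde y,\tilde p)$ to $(y,p)$ in (9), with $u(t_1)$ kept fixed, does not change $N(t_1)$ and does not decrease $N^*(t_1)$. By (18), the two paths of lemma 3.5 are ridges of sign $\pm$ for $y\pm\tilde y$ and $p\pm\tilde p$.

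Apply lemma 3.2 to $y\pm\tilde y$ on $[0,1]\times[t_1,t_2+1]$. Take points of alternating signs on $\{1\}\times[t_1,r_2]$; we may assume that the last one is $(1,r_2)$. Join this point to $(0,s_2)$ by the first path, and the others to the input side by lemma 3.2(i). By lemma 3.2(ii), the same alternation occurs in the list formed by $(y\pm\tilde y)(\cdot,t_1)$, read from $x=1$ to $x=0$, followed by $b_\pm$. This is the second inequality.

Next apply lemma 3.2 to $(p\pm\tilde p)(1-x,-t)$. Take points of alternating signs that start from $(0,t_3)$, go down to $(0,t_1)$, and then along $t=t_1$. Join the first one to $(1,r_2)$ by the second path; there $z\pm\tilde z$ has the same sign $\pm$. The other points are then joined, in order, to points of $\{1\}\times(t_1,r_2)$ at which $z\pm\tilde z$ has their sign. Appending $(z\pm\tilde z)(t_1)$ to both lists gives the first inequality.

c) We claim that for a.a. $\alpha$, on $[t_1,t_3]$,

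$$
S(\Psi+\tilde\Psi)+S(\Psi-\tilde\Psi)\ge2\tilde q+1. \tag{22}
$$

By (16), the zeros of $\tilde\Psi$ are simple, and $\tilde\Psi(t)$ vanishes for at most two values of $\alpha$ when $t$ is given. By lemma 2.2, $\Psi$ has countably many zeros $t\le t_0$. We may therefore assume that $\tilde\Psi$ vanishes at none of them.

Let $t':=\min(t_0,t_3)$. The product $\Psi^2-\tilde\Psi^2$ is positive at the zeros of $\tilde\Psi$ before $t'$. It is negative at $t'$ and at the zeros of $\Psi$ before $t'$. So it changes sign at least twice in each nonfree cell that ends before $t'$, and once more just before $t'$. Each such change is a sign change of one of the two factors. At the right end of each remaining cell, both $\Psi\pm\tilde\Psi=\pm\tilde\Psi$ change sign. This proves (22).

Summing (21) over both signs, and using (20) and (22), we get $\tilde q-q\le j(t_1)$.

d) We now average over $\alpha$. By (16), the zeros of $\tilde\Psi$ satisfy $|(\vartheta+\alpha)/\pi-k|\le\epsilon_R:=e^{-c\sqrt R}$, with one zero for each integer $k$. By (17), the last zeros of $v$ and of $\tilde\Psi$ both have the label $K$. So the mean number of cells of $\tilde\Psi$ exceeds that of $v$ by at least

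$$
(\theta(t_1)-\vartheta(t_1))/\pi-\epsilon_R=\nu(t_1)+o(1).
$$

By (18), each free cell lies in a component $I$ of $\{\Psi\ne0\}\cap(t_1,t_2)$. The mean number of cells of $v$ in $I$ is $(|\theta(I)|/\pi-1)^+$. That of $\tilde\Psi$ is at most $(|\vartheta(I)|/\pi-1+2\epsilon_R)^+$. Consequently

$$
j(t_1)\ge\nu(t_1)+o(1)+\sum_I\Big[\Big(\frac{|\theta(I)|}\pi-1\Big)^+-\Big(\frac{|\vartheta(I)|}\pi-1+2\epsilon_R\Big)^+\Big].
$$

By lemma 3.5(i), $|\theta(I)|-|\vartheta(I)|=\pi\int_I\dot\nu+O(R^{-1/4}|I|)$, and $\dot\nu\ge0$. The terms with $|\theta(I)|\le1$ vanish, and there are $O(R|W|)$ others. Up to an error $O(R^{-1/4}|I|+\epsilon_R)$, each of these is nonnegative, and equals $\int_I\dot\nu$ if $|I|\ge4/R$. Since $|W|=O(R^{1/8})$, the errors add up to $o(1)$. □

*Proof of theorem 3.1.* By lemma 2.2 it suffices to show that $t_0=\infty$. Assume the contrary. Choose a regular time $t_1<t_0$, $t_*=t_1$, $\mu>8\pi|j(t_1)|$, and $d$ such that $t_2-1>t_0$. Then (18) holds for all $R$, since $y$ and $p$ vanish after $t_0$. Now (19) gives $\mu/8\pi=\nu(t_1)\le j(t_1)$, a contradiction. □

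## 4. Long time behavior

In this section $T=\infty$. Let $V(t):=\int_t^\infty z^2dr$, and let $n(t)$ be the number of switchings of $u$ in $(0,t)$.

**Theorem 4.1.** *Let $y_0\in L^2(0,1)\setminus\{0\}$, and let $j$ be the index of any regular time. Then*

$$
2\pi\le\liminf_{t\to\infty}\frac{\log\log(1/V(t))}t\le\limsup_{t\to\infty}\frac{\log\log(1/V(t))}t\le2\pi j, \tag{23}
$$

$$
4\pi\le\liminf_{t\to\infty}\frac{\log n(t)}t\le\limsup_{t\to\infty}\frac{\log n(t)}t\le4\pi j. \tag{24}
$$

*If $y_0$ changes sign at most once, one can take $j=1$. Then $V(t)=\exp(-e^{(2\pi+o(1))t})$, and the $n$-th switching time is equivalent to $(\log n)/4\pi$.*

The last statement covers the initial state $y_0=1$ used in [5]. The constant $4\pi$ can be read from (10) and (16). A frequency growing like $e^{\mu t}$ produces a lag of $\mu/4\pi$ half periods, while $u=-\operatorname{sgn}\Psi$ calls for an odd number of them.

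We shall work with

$$
a(t):=\sup_{r\ge t}|\Psi(r)|;\qquad A(t):=-\log a(t).
$$

By theorem 3.1, $A$ is finite.

### 4.1. Regularity

The difference between $y$ and its mean is bounded for $t\ge1$. The mean is Lipschitz and $z\in L^2$, so $y$ is bounded for $t\ge1$. Interior estimates then give the bound on $z$ in

$$
|z^{(k)}(t)|+|\partial_t^kp(x,t)|\le C^{k+1}k!^2,\qquad t\ge2,\ x\in[0,1],\ k\in\mathbb N. \tag{25}
$$

For $p$, write it as the free backward evolution of $p(\cdot,r)$ plus $\int_0^{r-t}g(1-x,\tau)z(t+\tau)d\tau$, and differentiate in $t$ at $r-t=1$.

By (6) and (25), $a(t)\to0$. Interpolation on half lines gives, for any $\varepsilon\in(0,1)$ and $t\ge2$,

$$
|\dot\Psi(t)|\le C_\varepsilon a(t)^{1-\varepsilon};\qquad a(t)\le C_\varepsilon\Big(\int_t^\infty|\Psi|\Big)^{1-\varepsilon};\qquad|z(t)|\le CV(t)^{1/3}. \tag{26}
$$

**Lemma 4.2.** *For large $t$, $\Psi$ has at most $CA(t+1)^2$ zeros in $[t,t+1]$.*

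*Proof.* Suppose that $\Psi$ has $2m$ zeros in an interval $I\subset[t,t+1]$ of length at most $\varepsilon/m$. For $k\le m$, $\Psi^{(k)}$ has $m$ zeros in $I$ by Rolle's theorem. So, if $\varepsilon$ is a small enough constant, we have on $I$

$$
|\Psi^{(k)}|\le(\varepsilon/m)^m\,C^{k+m+1}(k+m)!^2/m!\le Ce^{-m}k!^2 .
$$

Let $r\in I$. By (25) and (4), $p(\cdot,r)$ is holomorphic and uniformly bounded in a fixed complex neighborhood of $[0,1]$. Its Taylor series $\sum(-1)^k\Psi^{(k)}(r)x^{2k}/(2k)!$ is $O(e^{-m})$ in a fixed disc around $0$. By the two constants theorem, $p(\cdot,r)=O(e^{-cm})$ on $[0,1]$. Then (6) and (26) give $A(t+1)\ge cm-C$.

If there are $M$ zeros in $[t,t+1]$ and $M$ is large, the pigeonhole principle provides such an interval with $m\ge c\sqrt M$. □

### 4.2. An equation of infinite order

Let $\mathcal G$ be the space of compactly supported Gevrey functions of order $3/2$. Their Fourier transforms are $O(e^{-c|\xi|^{2/3}})$. If $F$ is entire and $|F(\sigma)|\le Ce^{C\sqrt{|\sigma|}}$, its Taylor coefficients are $O(C^k/k!^2)$. Hence the series $F(\partial)$ maps $\mathcal G$ into itself and does not enlarge supports. By transposition, it acts as a local operator on bounded functions.

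A *step of width $\delta$* is a nondecreasing function $\chi$ with $\dot\chi\in\mathcal G$, equal to $0$ for $t\le0$ and to $1$ for $t\ge\delta$. We write $\chi_\tau:=\chi(\cdot-\tau)$.

We first extend the solution to all real times. Subtract from $y$ the trajectory given by (3) for $\eta=y_0$, extend the result by $0$ to $t<0$, and define $p$ by the integral in (5). Nothing changes for $t\ge1$, and $u$ remains bounded.

Set $E(\sigma):=\sqrt\sigma\sinh\sqrt\sigma$. In the sense of transposition,

$$
u=E(\partial)z;\qquad z=E(-\partial)\Psi;\qquad y(x,\cdot)=\cosh\big((1-x)\sqrt\partial\big)z . \tag{27}
$$

For the first identity, test (1) with $\cosh(x\sqrt{-\partial})\varphi$, $\varphi\in\mathcal G$. The second follows by symmetry. For the third, test on $x<x'<1$ with $(-\partial)^{-1/2}\sinh((x'-x)\sqrt{-\partial})\varphi$.

As $t\to-\infty$, $\Psi$ converges exponentially to a constant. Subtract this constant times $1-\chi_{-1}$, where $\chi$ is a step of width $1$. Since $E(0)=0$, this changes $E(\partial)E(-\partial)\Psi$ by an element of $\mathcal G$ supported in $t\le0$, which we absorb in $u$. We are then in the following situation, with $\lambda_k=\pi^2k^2$:

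$$
\left\{\begin{array}{l}
L(\sigma)=-\sigma^2\prod_k(1-\sigma^2/\lambda_k^2)\ \text{ for a finite or infinite sequence }\lambda_k\ge ck^2;\\[2pt]
\Psi\in L^1(\mathbb R)\cap C_0(\mathbb R);\quad u\in L^\infty(\mathbb R);\quad L(\partial)\Psi=u;\quad u\Psi=-|\Psi|\text{ a.e. on }(1,\infty).
\end{array}\right. \tag{28}
$$

The rest of this subsection uses only (28), and will serve again in section 5.

Set $\ell(\xi):=L(i\xi)\ge0$. For $\psi\in L^1$ and $f\in L^\infty$, convolution with elements of $\mathcal G$ shows that $L(\partial)\psi=f$ is equivalent to $\hat f=\ell\hat\psi$. Set also $\Lambda(\xi):=1+\sum\log(1+\xi^2/\lambda_k^2)$, which is $O(\sqrt{|\xi|})$ at infinity. Termwise estimates give, for $s\ge0$ and $|\xi|\ge\max(1,2s)$,

$$
|(\log\ell)'|\le C|\xi|^{-1/2};\qquad|(\log\ell)''|\le C|\xi|^{-3/2};\qquad|\arg L(i\xi-s)|\le3s\Lambda(\xi)/|\xi| . \tag{29}
$$

For the last one, note that the argument of $\lambda^2+\xi^2-s^2+2is\xi$ is at most $3s|\xi|/(\lambda^2+\xi^2)$ in modulus, and that $r/(1+r)\le\log(1+r)$.

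We also need a multiplier bound. If $m\in C^1(\mathbb R)$ vanishes for $|\xi|<\Xi$, where $\Xi\ge0$, then

$$
|m|+(1+|\xi|)|m'|\le B(1+|\xi|)^{-1/2}\quad\Longrightarrow\quad\|\check m\|_1\le CB(1+\Xi)^{-1/2}. \tag{30}
$$

This follows by applying $\|\check m\|_1^2\le C\|m\|_2\|m'\|_2$ to the pieces of a dyadic decomposition.

**Lemma 4.3.** *Assume (28), and let $\chi$ be a step or an element of $\mathcal G$. Then $L(\partial)(\chi_\tau\Psi)$ is a bounded function, with a bound independent of $\tau$.*

*Proof.* By locality it suffices to treat $\chi\in\mathcal G$. Set $m_\eta(\xi):=\ell(\xi+\eta)/(1+\ell(\xi))$. For $|\xi|\ge2|\eta|+2$, (29) shows that $\log\ell(\xi+\eta)-\log\ell(\xi)$ is $O(|\eta||\xi|^{-1/2})$, hence $O(\sqrt{|\eta|})$. Its derivative is $O(|\eta||\xi|^{-3/2})$, and $\ell(\xi)\ge\xi^2$. For the other values of $\xi$, both $m_\eta$ and $m_\eta'$ are $O(e^{C\sqrt{|\eta|}})$.

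So (30) applies to $m_\eta-1$, and the multiplier $m_\eta$ has norm at most $Ce^{C\sqrt{|\eta|}}$ on $L^\infty$. Therefore

$$
f(t):=\frac1{2\pi}\int\widehat{\chi_\tau}(\eta)\,e^{i\eta t}\,\big[m_\eta(-i\partial)(u+\Psi)\big](t)\,d\eta
$$

is bounded uniformly in $\tau$. Since $\widehat{u+\Psi}=(1+\ell)\hat\Psi$, we have $\hat f=\ell\,\widehat{\chi_\tau\Psi}$. □

The basic energy identity is as follows. Let $\psi\in L^1\cap L^\infty$ be real with $f:=L(\partial)\psi\in L^\infty$, and let $s\ge0$ be such that $\Phi:=e^{2st}\psi\in L^1$. Set $h:=e^{st}\psi$. Then, for $b=0$,

$$
\int f\,(\Phi+b\dot\Phi)\,dt=\lim_{\varepsilon\downarrow0}\frac1{2\pi}\int\operatorname{Re}\big[(1+b(s-i\xi))L(i\xi-s)\big]e^{-\varepsilon\xi^2}|\hat h|^2d\xi . \tag{31}
$$

This also holds for $b=1$ if $\dot\psi\in L^1\cap L^\infty$ and $e^{2st}\dot\psi\in L^1$. Indeed, let $\hat\rho_\varepsilon=e^{-\varepsilon\xi^2}$ and $f_\varepsilon:=f*(e^{-st}\rho_\varepsilon)$. The Fourier transform of $e^{st}f_\varepsilon$ is $L(i\xi-s)e^{-\varepsilon\xi^2}\hat h$, and $\dot\Phi=e^{st}(\dot h+sh)$. Apply Plancherel's formula, and note that $f_\varepsilon\to f$ boundedly and a.e.

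**Lemma 4.4.** *Assume (28). Then $e^{2st}\Psi\in L^1(\mathbb R)$ for all $s\ge0$.*

*Proof.* Suppose this holds for some $s$, as it does for $s=0$. Set $I(\tau):=\int_\tau^\infty e^{2st}|\Psi|dt$. By (29), $\operatorname{Re}L(i\xi-s)\ge-B_s$ for some constant $B_s$.

Apply (31) with $b=0$ to $\psi=\chi_\tau\Psi$, where $\chi$ is a step of width $1$ and $\tau\ge1$. Since $f=u$ after $\tau+1$, lemma 4.3 gives

$$
-I(\tau+1)+C\big(I(\tau)-I(\tau+1)\big)\ge-B_s\,a(\tau)I(\tau),
$$

with $C$ independent of $s$. For large $\tau$ we have $B_sa(\tau)\le1/2$, and so $I(\tau+1)\le\frac{C+1/2}{C+1}I(\tau)$. The claim thus holds up to $s+c$, with $c>0$ independent of $s$. □

### 4.3. Decay estimates

We return to the heat equation, for which $\ell(\xi)=|E(i\xi)|^2$. Take $s=b=0$ in (31), with $\psi$ as in the last proof. This gives $\|E(-\partial)\psi\|_2^2\le Ca(\tau)$. By (27), for large $\tau$,

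$$
V(\tau+1)\le Ca(\tau). \tag{32}
$$

**Proposition 4.5.** *We have $\liminf_{t\to\infty}t^{-1}\log A(t)\ge2\pi$.*

*Proof.* a) Let $0<\gamma<\gamma'<\pi$. We claim that for large $s$,

$$
\operatorname{Re}\big[(1+s-i\xi)L(i\xi-s)\big]\ge-e^{s/\gamma}\quad\text{for all }\xi\in\mathbb R. \tag{33}
$$

By symmetry let $\xi\ge0$, and set $\zeta:=\xi+is$. We have $|L(i\zeta)|\le|\zeta|e^{\sqrt{2|\zeta|}}$, which proves (33) when $\sqrt{2\xi}\le s/\gamma'$.

Otherwise $L(i\zeta)=\frac14\zeta e^{\sqrt{2\zeta}}(1+O(e^{-c\sqrt\xi}))$. Its argument is $(1+o(1))s/\sqrt{2\xi}$, which lies in $(0,\gamma'+o(1))$. The argument of $1+s-i\xi$ lies in $(-\pi/2,-\pi/2+o(1))$. So the real part of the product is positive.

b) Fix $\delta,\eta>0$ and a step $\chi$ of width $\delta$. For large $\tau$, set $s:=\gamma(A(\tau)-1)$, $\psi:=\chi_\tau\Psi$, and normalize $\Phi:=e^{2s(t-\tau-\delta)}\psi$. By lemma 4.4 and (26), (31) applies with $b=1$. With (33) we obtain

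$$
\int f\,(\Phi+\dot\Phi)\,dt\ge-e^{s/\gamma}a(\tau)\int|\Phi|\,dt=-e^{-1}\int|\Phi|\,dt .
$$

After $\tau+\delta$ we have $f\Phi=-|\Phi|$ and $f\dot\Phi=-\partial|\Phi|$ a.e. By lemma 4.3 and (26), it follows that

$$
\int_{\tau+\delta}^\infty|\Phi|\,dt\le C_\delta(1+s)\sup_{[\tau,\tau+\delta]}\big(|\Psi|+|\dot\Psi|\big)\le e^{-(1-o(1))A(\tau)} .
$$

Restrict the integral to $t\ge\tau+\delta+\eta$, and use (26) again. This yields

$$
A(\tau+\delta+\eta)\ge(1+2\gamma\eta-o(1))A(\tau).
$$

The lower limit is therefore at least $\log(1+2\gamma\eta)/(\delta+\eta)$. Let $\delta\to0$, then $\eta\to0$ and $\gamma\to\pi$. □

**Lemma 4.6.** *For large $t$, with $A:=A(t-2)$, we have for all $x\in[0,1]$*

$$
|y(x,t)|\le CA^{-1}e^{-Ax/16};\qquad|p(x,t)|\le Ce^{-A/4}, \tag{34}
$$

*and $u$ switches at a distance at most $CA^{-2}$ from $t$.*

*Proof.* By (26) and (32), $|z(r)|\le Ca(r-1)^{1/3}$. By proposition 4.5, $a^{1/12}$ is integrable at infinity. The bound on $p$ then follows from (5) and (13).

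Take $\chi\in\mathcal G$ supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. Set $\psi:=\chi_t\Psi$ and $f:=L(\partial)\psi$. Then $|\hat\psi|\le Ce^{-A}$, and $|f|\le C$ by lemma 4.3. On $(t-1,t+1)$ we have $f=u$. On the same interval, by (27), $y(x,\cdot)$ is the inverse Fourier transform of $G(x,i\xi)\ell(\xi)\hat\psi(\xi)$.

Split this function with the cutoff $\chi(\xi/\Xi)$, where $\Xi:=A^2/64$. Both $\ell$ and $G\ell$ are $O((1+|\xi|)e^{\sqrt{2|\xi|}})$, so the low frequency part is $O(A^4e^{-3A/4})$. The high frequency part is the image of $f$ by the multiplier $(1-\chi(\xi/\Xi))G(x,i\xi)$. This multiplier satisfies (30) with $B=Ce^{-x\sqrt\Xi/2}$, which gives the bound on $y$.

The low frequency part of $f$ is also $O(A^4e^{-3A/4})$. It is the convolution of the bounded function $f$ with an approximate identity of width $1/\Xi$. So $f$ cannot be identically $1$ or $-1$ on $(t-C/\Xi,t+C/\Xi)$ if $C$ is large. □

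*Proof of theorem 4.1.* a) Let $j=j(t_1)$ and $\mu>\max(4\pi j,0)$. We show that $\limsup t^{-1}\log A(t)\le\mu/2$.

By (10), there is $l>0$ such that $\nu(t_*+l)>j$; this value of $\nu$ does not depend on $t_*$. Fix $d\ge l+5$, let $t_*\to\infty$, and take

$$
R:=C_1A(t_*+l+1)^2 .
$$

By proposition 4.5, $t_*\le R^{1/8}$ eventually. By theorem 3.1 and lemma 4.2, each unit subinterval of $[t_1,t_*+l]$ contains at most $CR/C_1$ zeros of $\Psi$. So its part outside $\mathcal L$ has measure $O(1/C_1)$. As $0\le\dot\nu\le Ce^{-\mu|t-t_*|}$, we get

$$
\nu(t_1)+\int_{\mathcal L}\dot\nu\,dt\ge\nu(t_*+l)-C/C_1>j
$$

for a suitable $C_1$ independent of $d$. By proposition 3.6, (18) fails for all large $t_*$.

On the other hand, by lemma 4.6 and (13), (18) holds as soon as $A(t_2-3)\ge C_2\sqrt{\omega(t_2+1)}$, where $C_2$ is independent of $d$. Hence, for all large $t_*$,

$$
A(t_*+d-3)\le C_3\,e^{\mu d/2}A(t_*+l+1),
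$$

with $C_3$ independent of $d$. The upper limit is thus at most $(\mu d/2+\log C_3)/(d-l-4)$. Let $d\to\infty$.

b) Together with proposition 4.5, step a) shows that $j\ge1$, and that the lower and upper limits of $t^{-1}\log A(t)$ lie in $[2\pi,2\pi j]$. By (5) and (26), and since $V^{1/12}$ is integrable,

$$
a(t)\le C\int_t^\infty V^{1/3}dr\le CV(t)^{1/4}.
$$

With (32), this proves (23). Lemmas 4.6 and 4.2 give $cA(t-3)^2\le n(t)\le CtA(t+1)^2$ for large $t$, which proves (24).

c) If $S(y_0)\le1$, corollary 3.3 provides a regular time with $j\le2$. Since $j$ is odd and positive, $j=1$. □

The decay estimate carries over to finite horizons, uniformly in $T$.

**Corollary 4.7.** *Let $z_T$ be the optimal output of $(P_T)$. For $\gamma\in(0,2\pi)$ there is $t_\gamma$, depending on $y_0$, such that*

$$
\int_t^Tz_T^2\,dr\le\exp(-e^{\gamma t})\qquad\text{whenever }t_\gamma\le t\le T.
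$$

*Proof.* Apply (7) to the difference of the solutions with horizons $T$ and $\infty$. Since $(u_T-u)(\Psi_T-\Psi)\le0$, we get with (34)

$$
\int_0^T(z_T-z)^2dt\le\int_0^1p(x,T)\big(y_T-y\big)(x,T)\,dx\le C(1+T)e^{-A(T-2)/4}.
$$

Conclude with (32) and proposition 4.5. □

## 5. Systems with singular arcs

Let $0<\lambda_1\le\lambda_2\le\cdots$ be a nonempty finite or infinite sequence with $\sum1/\lambda_k<\infty$. Let $g_0$ be the probability density on $(0,\infty)$ whose Laplace transform is $1/\Pi(\sigma)$, where $\Pi(\sigma):=\prod(1+\sigma/\lambda_k)$. Consider the system

$$
z=g_0*U;\qquad U(t):=\int_{-\infty}^tu(r)\,dr .
$$

The initial state is specified by a bounded, compactly supported past input on $(-\infty,0]$. We minimize $\frac12\int_0^\infty z^2dt$ subject to $|u|\le1$ on $(0,\infty)$.

For $\lambda_k=\pi^2k^2$, the transfer function is $G(1,\sigma)$. We then recover $(P_\infty)$ with a reachable initial state, and theorem 3.1 applies if that state is nonzero.

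**Theorem 5.1.** *Assume that*

$$
\sum_kk/\lambda_k<\infty. \tag{35}
$$

*Then, for every past input, the problem has a solution, and every solution ends with a singular arc $(t_0,\infty)$ on which $u=z=0$.*

*Proof.* a) Bringing $U$ to $0$ gives a finite cost, and existence follows by weak$^*$ compactness. We check (28) for a solution. By (35) and monotonicity, $\lambda_k\ge ck^2$. The output is Lipschitz and in $L^2$, hence bounded. So is $U$, since $|U-z|\le\|u\|_\infty\sum1/\lambda_k$.

Let $\Psi$ be a primitive of $-Z$, where $Z(t):=\int_0^\infty g_0(\tau)z(t+\tau)d\tau$. The derivative of the cost in a direction $w$ with zero mean and compact support in $(0,\infty)$ is $\int\Psi w$. Hence, on $(0,\infty)$,

$$
\operatorname*{ess\,sup}_{\{u>-1\}}\Psi\le\operatorname*{ess\,inf}_{\{u<1\}}\Psi .
$$

Both sets have positive measure because $U$ is bounded. We can thus choose the primitive so that $u\Psi=-|\Psi|$ a.e. on $(0,\infty)$. Then

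$$
F(t):=\int_0^t|\Psi|\,dr=-[U\Psi]_0^t-\int z\,\big(g_0*(U\mathbf 1_{(0,t)})\big)\,dr .
$$

The function $g_0*(U\mathbf 1_{(0,t)})-z\mathbf 1_{(0,t)}$ is bounded in $L^2$ uniformly in $t$, since $U$ is bounded and $g_0$ has finite mean. So $F\le C(1+\dot F)$. If $F$ were unbounded it would grow exponentially, which is impossible as $\dot\Psi$ is bounded. Thus $\Psi\in L^1(0,\infty)$, and $\Psi(t)\to0$ as $t\to\infty$.

The identity $g_0*\Pi(\partial)\varphi=\varphi$ for $\varphi\in\mathcal G$ gives $z=-\Pi(-\partial)\dot\Psi$ and $L(\partial)\Psi=u$. As $t\to-\infty$, $\Psi$ converges exponentially to a constant, which we remove as in section 4.2. So (28) holds, with the sign condition valid on $(0,\infty)$.

b) By lemma 4.4, $M(s):=\int e^{st}|\Psi|\,dt$ is finite for all $s\ge0$. Apply (31) with $b=0$ and $\psi=\Psi$, and use $|\hat h|\le M(s)$. We get

$$
M(2s)\le C+B(s)M(s)^2,\qquad B(s):=\int\big(\operatorname{Re}L(i\xi-s)\big)^-d\xi . \tag{36}
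$$

For $s\ge1$, let $\xi_s$ be the largest root of $\xi=2s\Lambda(\xi)$. By (29), the integrand in $B(s)$ vanishes for $|\xi|\ge\xi_s$. Elsewhere it is at most $4\xi_s^2e^{4\Lambda(\xi_s)}$. Hence the numbers $m_n:=2^{-n}\log(1+M(2^n))$ satisfy

$$
m_{n+1}\le m_n+C\,2^{-n}\big(n+\Lambda(\xi_{2^n})\big).
$$

Since $\Lambda$ is nondecreasing on $(0,\infty)$, we have $\xi_{2s}\ge2\xi_s$ and

$$
\frac{\Lambda(\xi_s)}s=\frac{2\Lambda(\xi_s)^2}{\xi_s}\le4\int_{\xi_s}^{2\xi_s}\frac{\Lambda(\xi)^2}{\xi^2}\,d\xi .
$$

So $(m_n)$ is bounded provided that $\int_1^\infty\Lambda^2\xi^{-2}d\xi<\infty$.

c) Let $N_\lambda$ be the counting function of the $\lambda_k$. Then

$$
\Lambda(\xi)=1+\int_0^\infty\frac{2N_\lambda(r\xi)}{r(1+r^2)}\,dr;\qquad\int_0^\infty\frac{N_\lambda(r\xi)^2}{\xi^2}\,d\xi=r\sum_k\frac{2k-1}{\lambda_k}.
$$

By Minkowski's inequality and (35), the integral in step b) is finite. Thus $M(2^n)\le e^{2^nt_0}$ for some $t_0>0$ and all $n$, which forces $\Psi=0$ on $(t_0,\infty)$. By locality, $u$ and $z$ vanish there. □

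**Remark 5.2.** Discretize (1) in space by finite differences with $n\ge2$ cells, and observe the last cell. The resulting system is controllable. Its transfer function is of the above form, with $\lambda_k=4n^2\sin^2(k\pi/2n)$, $1\le k<n$. So every such approximation of $(P_\infty)$ has a singular arc, although $(P_\infty)$ has none.

## 6. Conclusion

For a rod controlled at one end and observed at the other, we have shown that a nonzero initial state never leads to a singular arc. The finite time accumulation of switchings in Fuller's problem is replaced by an exponential growth of their number, together with a doubly exponential decay of the cost. In the class of section 5, a slightly faster growth of the eigenvalues, such as $\lambda_k=k^2\log^2(k+1)$, already restores the singular arc.

Three questions remain open.

(i) We obtain exact rates only when some regular time has index one. We expect that the limits in (23)-(24) always exist and equal $2\pi j$ and $4\pi j$, where $j$ is the least index, but we have not proved it.

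(ii) We do not know whether (35) is necessary in general. Theorem 3.1 shows that the conclusion of theorem 5.1 fails for $\lambda_k=\pi^2k^2$.

(iii) Section 3 relies on linearity and on the ordering of sign changes between the two ends of the rod. Observation on a subinterval, several space dimensions, and the cubic nonlinearity of [5] call for other arguments.
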